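# Minimax cross-calibration for heterogeneous treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a learned predictor can be calibrated when the calibration step may reuse the training data. Given $n$ observations, the calibrated predictor must be nearly as accurate as a specified learner trained on $n-\ell$ of them. Suppose that replacing one training observation moves the learner's predictions by at most $\beta$ in root mean square. We show that the minimax rate for the larger of squared calibration error and excess mean squared error is
$$n^{-2/3}+\min\{\ell^{-2/3},\ \beta^{4/5}\}$$
for all $n$, $\ell$ and $\beta$, with no logarithmic factors. Thus, for general learners, no use of the data improves on the rate of a hold-out set. The hold-out set can be dropped at no cost in rate exactly when $\beta=O(n^{-5/6})$. The lower bound applies even to procedures that know the learner completely. The upper bound is attained by a new black-box method, which is doubly robust in observational studies and requires no regularity of the calibration function. We also show that the existing guarantee for median-aggregated cross-calibration is false.

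## 1 Introduction

A treatment effect predictor is calibrated if, among individuals who receive the same prediction, the average effect equals that prediction. Calibration lets a decision maker take predictions at face value even when the conditional average treatment effect (CATE) cannot be estimated well. It is usually obtained by post-processing on data withheld from training. In a clinical trial, withholding data is expensive.

Van der Laan, Ulloa-Pérez, Carone and Luedtke (2023) showed that isotonic regression on $\ell$ withheld observations gives squared calibration error of order $\ell^{-2/3}$, up to a doubly-robust remainder and under a bounded variation condition. They then asked whether the whole sample can serve for both training and calibration. Their proposal, cross-calibration, calibrates cross-fitted predictors and returns their pointwise median. Its guarantee rests on the claim that medians preserve calibration, which we show to be incorrect. This reopens their question, and raises a more basic one: how much is a training observation worth for calibration?

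Most calibration theory takes the initial predictor as given. This includes distribution-free results for binning (Gupta and Ramdas, 2021) and isotonic regression (Rossellini et al., 2026), the general causal framework of Whitehouse et al. (2024), and the optimal online recalibration rates of Hu, Tian and Yang (2026). Venn predictors (Vovk and Petej, 2014) can reuse training data, but they return several predictions, and their guarantee averages over the sample.

Data reuse is better understood for risk estimation. Cross-validation is accurate for stable learners (Rogers and Wagner, 1978; Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002), while for some learners it is no better in order than a single fold (Nachum, Urbanke and Weinberger, 2025). Related negative results concern black-box tests of performance (Luo and Barber, 2024) and particular conformal methods (Bian and Barber, 2023). Calibration differs from these problems because it requires learning a whole curve, whose level sets move with the training sample.

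We answer the question up to constant factors. If an increase $\varepsilon$ in mean squared error (MSE) is tolerated, the sample is worth
$$\min\{n,\ \ell+\varepsilon/\beta^2\}$$
hold-out observations. The rate in the abstract follows by balancing calibration against accuracy. To our knowledge, neither the dependence on $\beta$ nor the optimality of $\ell^{-2/3}$ among procedures that reuse data was previously known.

Section 2 formulates the problem and gives the counterexample. Section 3 introduces our method, and Section 4 states the upper and lower bounds. All proofs are in the Appendix.

## 2 Statistical Setup

### 2.1 Notation and Definitions

We observe independent copies $O_1,\dots,O_n$ of $O=(W,A,Y)\sim P$, where $W$ is a Euclidean covariate vector, $A\in\{0,1\}$ is a treatment and $Y$ is an outcome. Write $\pi_0(w)=P(A=1\mid W=w)$ and $\mu_0(a,w)=E(Y\mid A=a,W=w)$. Under the usual identification assumptions, the CATE is $\tau_0=\mu_0(1,\cdot)-\mu_0(0,\cdot)$. We write $Pf$ for the integral of $f$ over a new observation, holding fitted quantities fixed, and $\|\cdot\|$ for the $L^2(P)$ norm.

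Throughout, $n=m+\ell$ with $m,\ell\ge1$. A *learner* $\mathcal L$ is a symmetric measurable map from $m$ observations to a predictor with values in $[-1,1]$. A *procedure* is any measurable, possibly randomized, map from all $n$ observations to a predictor $\hat\tau$.

### 2.2 Measuring Calibration, Accuracy and Stability

For a fixed predictor $\tau$, let $\gamma_0(\tau,w)=E[\tau_0(W)\mid\tau(W)=\tau(w)]$, and set
$$\mathrm{CAL}(\tau)=\|\gamma_0(\tau,\cdot)-\tau\|^2,\qquad \mathrm{MSE}(\tau)=\|\tau-\tau_0\|^2 .$$
For a fitted predictor, both are computed conditionally on the fit. The excess error of a procedure is
$$\mathrm{EXC}(\hat\tau)=E\,\mathrm{MSE}(\hat\tau)-E\,\mathrm{MSE}\{\mathcal L(O_1,\dots,O_m)\}.$$
The learner is *$\beta$-stable at $P$* if
$$E\|\mathcal L(O_1,\dots,O_m)-\mathcal L(O_2,\dots,O_{m+1})\|^2\le\beta^2 .$$
A fixed predictor is $0$-stable, and every learner is $2$-stable.

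### 2.3 Calibrating Learners: desiderata and existing methods

We want both $E\,\mathrm{CAL}(\hat\tau)$ and $\mathrm{EXC}(\hat\tau)$ to be small. Either is easy to achieve alone, by predicting the estimated average effect or by returning the learner's fit. The number $\ell$ only specifies the benchmark. A procedure need not withhold any data.

Theorem 2 of van der Laan et al. (2023) asserts that the pointwise median of $k$ predictors has calibration error at most $k$ times the sum of their calibration errors. Its proof equates the calibration function of the median at $w$ with that of the predictor selected at $w$. These functions condition on different events, and the conclusion fails.

**Proposition 1 (Medians do not preserve calibration).** *There are three perfectly calibrated predictors whose pointwise median is not calibrated. There are also a randomized trial and a learner for which three-fold causal isotonic cross-calibration, pooled or unpooled, has calibration error that does not tend to zero in probability.*

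The hold-out results of that paper are not affected by this example.

## 3 Diffusion Cross-Calibration

Our method has two ingredients. First, it chooses among the cross-fitted predictors at random, as Blum, Kalai and Langford (1999) did for risk estimation. Pooled out-of-fold data estimate the calibration function of exactly this mixture. Second, it replaces sharp bins, whose membership is sensitive to small changes in a fit, with soft bins that widen where predictions are sparse.

Fix an integer $K\ge1$ and the grid $t_j=j/K$, $-K\le j\le K$. Let $\varphi(t)$ be the vector with entries $\varphi_j(t)=(1-K|t-t_j|)_+$. It is the distribution of the unbiased random rounding of $t$ to the grid, a standard device in calibration (Kakade and Foster, 2004). Let $L$ be the symmetric matrix with $g^\top Lg=\sum_j(g_{j+1}-g_j)^2$.

Given estimates $\pi,\mu$ of $\pi_0,\mu_0$, the doubly-robust pseudo-outcome is
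$$\chi(o)=\mu(1,w)-\mu(0,w)+\frac{a-\pi(w)}{\pi(w)\{1-\pi(w)\}}\{y-\mu(a,w)\}.$$

**Algorithm 1 (Diffusion cross-calibration).**

1. Partition the indices into $k=\lceil n/\ell\rceil$ folds of size at most $\ell$. Let $s(i)$ be the fold containing $i$, and $\omega_s$ the fraction of indices in fold $s$. Fit $\tau_s$ by applying $\mathcal L$ to the first $m$ observations outside fold $s$.
2. Separately, split the indices into two halves, and let $h(i)$ be the half containing $i$. For $h=1,2$, fit $\pi_h,\mu_h$ outside half $h$, and form the pseudo-outcome function $\chi_h$.
3. Compute
$$\hat p=\frac1n\sum_i\varphi(\tau_{s(i)}(W_i)),\qquad \hat q=\frac1n\sum_i\varphi(\tau_{s(i)}(W_i))\,\chi_{h(i)}(O_i).$$
4. Set $\hat M=\operatorname{diag}(\hat p)+L/K$, $\ \theta=\hat M^{-1}\hat q$ and $G=\hat M^{-1}\operatorname{diag}(\hat p)$. Define
$$Q(w)=G^\top\sum_s\omega_s\varphi(\tau_s(w)).$$
5. Partition the covariate space into dyadic cubes of side $2^{-v}$, using the least $v\ge0$ that separates $W_1,\dots,W_n$. Draw an independent uniform seed for each cube. Let $J(w)$ be the quantile of $Q(w)$ at the seed of the cube containing $w$.
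6. Return $\tau_n^*(w)=\theta_{J(w)}$.

The matrix $\hat M$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Since $\hat M\mathbf 1=\hat p$, the matrix $G$ is stochastic and $Q(w)$ is a probability vector. In fact, $G$ gives the final position of a random walk that moves to each neighboring grid point at rate $1/K$ and stops at $t_j$ at rate $\hat p_j$.

The algorithm uses $k$ fits of the learner and tridiagonal linear algebra. Once the seeds are drawn, $\tau_n^*$ is an ordinary function of $w$. The use of one seed per cell follows Noarov and Roth (2026).

## 4 Finite-Sample Theoretical Properties

We use the following conditions.

**Condition 1 (bounded outcome).** $Y\in[0,1]$.

**Condition 2 (positivity and bounded estimates).** For some $\eta>0$, the functions $\pi_0,\pi_1,\pi_2$ take values in $[\eta,1-\eta]$. The functions $\mu_1,\mu_2$ take values in $[0,1]$.

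**Condition 3 (no atoms).** The distribution of $W$ has no atoms.

**Condition 4 (stability).** $\mathcal L$ is $\beta$-stable at $P$.

Condition 3 holds if one covariate is continuous, and can be arranged by appending an independent uniform variable to $W$. Condition 4 is vacuous when $\beta=2$.

Define the *effective sample size* and the nuisance remainder by
$$n_K=\min\{n,\ \ell+(K\beta)^{-2}\},\qquad \mathrm{Rem}_n=\sum_{h=1}^2\sum_{a=0}^1E\big\|(\pi_h-\pi_0)\,(\mu_h-\mu_0)(a,\cdot)\big\|^2,$$
with $n_K=n$ when $\beta=0$. The remainder vanishes when the known propensity score is used.

**Theorem 2 ($\tau_n^*$ is calibrated and accurate).** *Under Conditions 1–4, for every integer $1\le K\le n^{1/3}$,*
$$E\,\mathrm{CAL}(\tau_n^*)\le C\Big(\frac K{n_K}+\mathrm{Rem}_n\Big),\qquad \mathrm{EXC}(\tau_n^*)\le C\Big(\frac1{K^2}+\frac K{n_K}+\mathrm{Rem}_n\Big),$$
*where $C$ depends only on $\eta$.*

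For the converse, let $\mathcal P(\mathcal L,\beta)$ be the set of randomized trials with $\pi_0=1/2$ that satisfy Conditions 1, 3 and 4.

**Theorem 3 (No procedure does better).** *There is an absolute constant $c>0$ with the following property. For all $n>\ell\ge1$, $\beta\ge0$ and integers $K\ge1$, there is a learner $\mathcal L$ such that every procedure satisfying*
$$\sup_{P\in\mathcal P(\mathcal L,\beta)}\mathrm{EXC}(\hat\tau)\le \frac c{K^2}$$
*also satisfies*
$$\sup_{P\in\mathcal P(\mathcal L,\beta)}E\,\mathrm{CAL}(\hat\tau)\ge c\min\Big\{\frac1{K^2},\frac K{n_K}\Big\}.$$
*This remains true when outcomes are restricted to be binary.*

The learner is chosen before the procedure. The procedure may therefore inspect it, run it on synthetic data, refit it at each test point, or ignore it.

When $K^3\le n_K$, the two theorems match. Up to constants, the least calibration error compatible with excess error $\varepsilon=K^{-2}$ is then
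$$\frac{1}{\sqrt\varepsilon\,\min\{n,\ \ell+\varepsilon/\beta^2\}}.$$

The proof of Theorem 3 must hide $K$ calibration parameters at once. Placing them in $K$ fixed subpopulations runs into a difficulty: a procedure may refit the learner $K$ times, withholding $\ell$ observations from a different subpopulation each time. We instead let the level sets of the predictor depend on the sample. One layer of noisy parity checks sets the level of a prediction and changes slowly with the sample. A second layer, built from the first, adds a small correction of unknown reliability and changes quickly.

Optimizing over $K$ gives our main result.

**Theorem 4 (Minimax rate of cross-calibration).** *Uniformly in $n>\ell\ge1$ and $\beta\ge0$,*
$$\sup_{\mathcal L}\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P(\mathcal L,\beta)}\max\{E\,\mathrm{CAL}(\hat\tau),\ \mathrm{EXC}(\hat\tau)\}\ \asymp\ n^{-2/3}+\min\{\ell^{-2/3},\beta^{4/5}\}.$$
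*Algorithm 1 attains this rate with $K=\lfloor K_*\rfloor$, where $K_*=\min\{n^{1/3},\max(\ell^{1/3},\beta^{-2/5})\}$.*

Without stability, the rate is $\ell^{-2/3}$ however large $n$ is. In particular, no procedure that competes with leave-one-out fits is uniformly consistent. The fixed-predictor rate $n^{-2/3}$ is attainable if and only if $\min\{n/\ell,\ n^{5/6}\beta\}$ stays bounded.

For stable learners, we can also compete with the fit on the entire sample.

**Corollary 5 (Calibration with no hold-out set).** *Suppose Conditions 1–3 hold, the learner is defined at sample sizes $n-1$ and $n$, and*
$$E\|\mathcal L(O_1,\dots,O_n)-\mathcal L(O_1,\dots,O_{n-1})\|^2\le\beta^2\le1.$$
*With $\ell=1$ and $K=\lfloor K_*\rfloor$, both $E\,\mathrm{CAL}(\tau_n^*)$ and $E\,\mathrm{MSE}(\tau_n^*)-E\,\mathrm{MSE}\{\mathcal L(O_1,\dots,O_n)\}$ are at most $C(n^{-2/3}+\beta^{4/5}+\mathrm{Rem}_n)$.*

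*If $\mathcal L$ averages an arbitrary base learner over all subsamples of size $b\le(n-1)/2$, one may take $\beta^2=b/\{n(n-1)\}$.*

In a trial, every such ensemble can therefore be calibrated at rate $n^{-2/5}$ or better, whatever the dimension of $W$. The stabilizing effect of subsampling is known in greater generality (Soloff, Barber and Willett, 2024).

## 5 Conclusion

The value of training data for calibration is governed by stability. In the worst case they add nothing to the rate of a hold-out set. For a $\beta$-stable learner they add the equivalent of $\varepsilon/\beta^2$ observations, up to the size of the sample. The same results hold for bounded regression and binary classification: the upper bound applies with $\chi=Y$, and the lower bound is built from a binary prediction problem.

Several limitations remain. The learner in Theorem 3 is artificial, and particular learners may admit faster rates. The optimal $K$ requires a bound on $\beta$, although $K=\lfloor\ell^{1/3}\rfloor$ always attains the hold-out rate. Our predictor need not preserve the ranking of the initial predictions. We do not claim that the nuisance remainder is optimal, and we have not evaluated the method numerically.

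## References

Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electron. J. Stat.* 17.

Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.

Devroye, L. and Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inf. Theory* 25.

Gupta, C. and Ramdas, A. (2021). Distribution-free calibration guarantees for histogram binning without sample splitting. *ICML*.

Hardy, G. H. and Littlewood, J. E. (1930). A maximal theorem with function-theoretic applications. *Acta Math.* 54.

Hu, L., Tian, K. and Yang, C. (2026). Optimal recalibration of an online predictor. arXiv:2607.19689.

Kakade, S. and Foster, D. (2004). Deterministic calibration and Nash equilibrium. *COLT*.

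Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Noarov, G. and Roth, A. (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

Rogers, W. and Wagner, T. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* 6.

Rossellini, R., Barber, R. F., Ren, Z. and Soloff, J. A. (2026). An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301.

Shamir, A. (1979). How to share a secret. *Commun. ACM* 22.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *JMLR* 25.

van der Laan, L., Ulloa-Pérez, E., Carone, M. and Luedtke, A. (2023). Causal isotonic calibration for heterogeneous treatment effects. arXiv:2302.14011v2.

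Vovk, V. and Petej, I. (2014). Venn–Abers predictors. *UAI*.

Whitehouse, J., Jung, C., Syrgkanis, V., Wilder, B. and Wu, Z. S. (2024). Orthogonal causal calibration. arXiv:2406.01933.

## Appendix: Technical proofs

### A.1 Notation & definitions

Constants $C,c>0$ may change from line to line. They are absolute, except in Lemma 8 and the proofs of Theorem 2 and Corollary 5, where they may depend on $\eta$. Products of vectors are entrywise, and $0/0=0$.

For positive definite $M$, write $\|g\|_M^2=g^\top Mg$, so that $\|v\|_{M^{-1}}=\sup_g g^\top v/\|g\|_M$. We identify a vector $g$ with the piecewise linear function $g(t)=g^\top\varphi(t)$. Define
$$p=\sum_s\omega_sP\varphi(\tau_s),\qquad q=\sum_s\omega_sP[\varphi(\tau_s)\tau_0],\qquad M=\operatorname{diag}(p)+L/K.$$
Jensen's inequality and the definition of $L$ give
$$\sum_s\omega_sP[g(\tau_s)^2]\le\sum_jp_jg_j^2\le\|g\|_M^2,\qquad |g(t)-g(t')|^2\le K^3|t-t'|^2\,\frac{g^\top Lg}{K}.\tag{1}$$

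Let $E_i$ integrate out $O_i$, and let $D_i=\mathrm{Id}-E_i$. Then $E\|D_i\xi\|^2$ is half the mean squared change in $\xi$ when $O_i$ is resampled. The function $\bar\tau(w)=E\tau_s(w)$ does not depend on $s$. By the Efron–Stein inequality and Condition 4,
$$E\|\tau_s-\bar\tau\|^2\le\sum_iE\|D_i\tau_s\|^2\le n\beta^2.\tag{2}$$

### A.2 Technical lemmas

The first lemma is a form of the covariance argument of Rogers and Wagner (1978).

**Lemma 6.** *Let $\xi_i$, $i\in I$, be square-integrable functions of the data with values in a Hilbert space, and suppose $E_i\xi_i=0$. Then*
$$E\Big\|\sum_{i\in I}\xi_i\Big\|^2\le\sum_{i\in I}E\|\xi_i\|^2+\sum_{i,l\in I,\ i\ne l}E\|D_l\xi_i\|^2.$$

*Proof.* The $D_i$ are commuting orthogonal projections, and $D_i\xi_i=\xi_i$. Hence $E\langle\xi_i,\xi_l\rangle=E\langle D_l\xi_i,D_i\xi_l\rangle$. Bound this by the average of the two squared norms, and sum. ∎

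The next lemma controls out-of-fold averages in the norm determined by $M$, which is itself random.

**Lemma 7.** *Fix $I\subseteq\{1,\dots,n\}$. Let $\chi$ be a function with $|\chi|\le1$ that may depend on the observations outside $I$, and set*
$$S=\frac1n\sum_{i\in I}\big\{\varphi(\tau_{s(i)}(W_i))\chi(O_i)-P[\varphi(\tau_{s(i)})\chi]\big\}.$$
*If Condition 4 holds and $K^3\le n$, then $E\|S\|_{M^{-1}}^2\le CK/n_K$.*

*Proof.* It suffices to prove the two bounds $CK/\ell$ and $C(K/n+K^3\beta^2)$.

*Step 1: the first bound.* Let $S_s$ be the contribution of fold $s$, and let $p_s=P\varphi(\tau_s)$. By Cauchy–Schwarz,
$$\|S\|_{M^{-1}}^2\le\sum_j\frac{S_j^2}{p_j}\le\sum_{j,s}\frac{S_{s,j}^2}{\omega_sp_{s,j}}.$$
Condition on all observations except those lying in both $I$ and fold $s$. This fixes $\tau_s$ and $\chi$, and $S_{s,j}^2$ has conditional mean at most $\omega_sp_{s,j}/n$. The expectation of the sum is therefore at most $(2K+1)k/n\le6K/\ell$.

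*Step 2: replacing the fits by their mean.* Define $\bar S$ as $S$ with $\bar\tau$ in place of every $\tau_s$. Write $S-\bar S=n^{-1}\sum_{i\in I}\xi_i$. The entries of each $\xi_i$ sum to zero. On such vectors,
$$\|v\|_*=\sup\{g^\top v:\ g^\top Lg\le K\}$$
is a Hilbert norm that dominates $\|v\|_{M^{-1}}$. By (1), $\|\varphi(t)-\varphi(t')\|_*^2\le K^3|t-t'|^2$.

Since $\tau_{s(i)}$ and $\chi$ do not depend on $O_i$, we have $E_i\xi_i=0$, and (2) gives $E\|\xi_i\|_*^2\le K^3n\beta^2$. For $l\in I\setminus\{i\}$, the observation $O_l$ enters $\xi_i$ only through $\tau_{s(i)}$, so $E\|D_l\xi_i\|_*^2\le K^3\beta^2$. Lemma 6 yields
$$E\|S-\bar S\|_{M^{-1}}^2\le2K^3\beta^2.$$

*Step 3: a bound for $\bar S$.* Let $\bar p_j=P\varphi_j(\bar\tau)$. We omit indices with $\bar p_j=0$, for which $\bar S_j=0$ almost surely. Let $\langle\cdot\rangle_j$ denote integration over $(s,w)$ against the probability measure $\omega_s\varphi_j(\bar\tau(w))\,dP(w)/\bar p_j$. Put $V_j=\langle(\tau_s-t_j)^2\rangle_j$ and, for a vector $g$,
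$$\tilde g_j=\langle g(\tau_s)\rangle_j,\qquad g_j^\sharp=\max_{l\ne j}\frac{|g_l-g_j|}{|l-j|}.$$
By Jensen's inequality and (1), $\sum_j\bar p_j\tilde g_j^2\le\|g\|_M^2$. By linear interpolation, $|g(t)-g_j|\le K|t-t_j|g_j^\sharp$, so $|g_j-\tilde g_j|\le KV_j^{1/2}g_j^\sharp$.

The maximal inequality of Hardy and Littlewood (1930) states that the maximal one-sided averages of a sequence have $\ell^2$ norm at most an absolute constant times that of the sequence. Applied to the increments of $g$, it gives $\sum_j(g_j^\sharp)^2\le Cg^\top Lg\le CK\|g\|_M^2$. Splitting $g=\tilde g+(g-\tilde g)$ and using Cauchy–Schwarz, we obtain
$$\|\bar S\|_{M^{-1}}^2\le2\sum_j\frac{\bar S_j^2}{\bar p_j}+CK^3\sum_j\bar S_j^2V_j.\tag{3}$$
The first sum has expectation at most $(2K+1)/n$.

*Step 4: the dependence between $\bar S_j$ and $V_j$.* We claim that every function $f$ of the data with $|f|\le2$ satisfies
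$$E[\bar S_j^2f^2]\le\frac{C\bar p_j}{n}\Big\{Ef^2+\sum_iE(D_if)^2\Big\}+\frac C{n^2}.\tag{4}$$
If $n\bar p_j<1$, this follows from $E\bar S_j^2\le\bar p_j/n$. Otherwise, write $n\bar S_j=\sum_{i\in I}a_i$. Given the data outside $I$, the $a_i$ are independent, centered and bounded, with variance at most $\bar p_j$. Decompose
$$n\bar S_jf=\sum_{i\in I}a_iE_if+\sum_{i\in I}a_iD_if.$$
By Lemma 6, the first sum has second moment at most $n\bar p_j\{Ef^2+\sum_lE(D_lf)^2\}$.

On the event $\mathcal E=\{\sum_{i\in I}\varphi_j(\bar\tau(W_i))\le2n\bar p_j\}$ we have $\sum a_i^2\le6n\bar p_j$. There, the square of the second sum is at most $6n\bar p_j\sum_i(D_if)^2$. Finally, fourth moments of independent sums give $E\bar S_j^4\le C(\bar p_j/n)^2$ and $\Pr(\mathcal E^c)\le C(n\bar p_j)^{-2}$. Hence $E[\bar S_j^2f^21_{\mathcal E^c}]\le C/n^2$, which proves (4).

Apply (4) to $f=\tau_s(w)-t_j$, integrate with $\langle\cdot\rangle_j$, and sum over $j$. By (2),
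$$E\sum_j\bar S_j^2V_j\le\frac Cn(K^{-2}+n\beta^2)+\frac{CK}{n^2}.$$
Substituting into (3) and using $K^3\le n$ completes the proof. ∎

The last lemma is deterministic. Set
$$\Delta=\|\hat p-p\|_{M^{-1}}+\|\hat q-q\|_{M^{-1}},\qquad p'=G^\top p,\qquad \gamma_j=(G^\top q)_j/p'_j.$$
If a new $W$ is assigned an index drawn from $Q(W)$, then $p'$ is the distribution of that index, and $\gamma_j$ is the mean of $\tau_0(W)$ given index $j$.

**Lemma 8.** *Under Conditions 1 and 2,*
$$\sum_jp'_j(\gamma_j-\theta_j)^2\le C\Delta^2,\qquad \sum_jP[Q_j(\tau_0-\theta_j)^2]\le\sum_s\omega_s\mathrm{MSE}(\tau_s)+C(K^{-2}+\Delta^2).$$

*Proof.* Every vector $x$ satisfies $\|x^2\|_M\le2\|x\|_\infty\|x\|_M$. Therefore
$$\|x\|_M^2=\|x\|_{\hat M}^2+(p-\hat p)^\top x^2\le\|x\|_{\hat M}^2+2\Delta\|x\|_\infty\|x\|_M.$$
Solving for $\|x\|_M$ gives
$$|(p-\hat p)^\top x|+|(q-\hat q)^\top x|\le\Delta\big(\|x\|_{\hat M}+2\Delta\|x\|_\infty\big).\tag{5}$$
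Write $\|x\|_{\hat p}^2=\sum_j\hat p_jx_j^2$. The definitions and the inequality $\hat M\succeq\operatorname{diag}(\hat p)$ give
$$G^\top\hat p=\hat p,\qquad G^\top\hat q=\hat p\,\theta,\qquad \|Gx\|_{\hat M}\le\|x\|_{\hat p},\qquad\|Gx\|_\infty\le\|x\|_\infty.$$
Also $\|\theta\|_\infty\le1+1/\eta$, because $|\hat q|\le(1+1/\eta)\hat p$ entrywise.

*Calibration.* Let $g=\gamma-\theta$, which is bounded, and $\Gamma=\sum_jp'_jg_j^2$. Then $\Gamma=q^\top Gg-p^\top G(\theta g)$. The same expression with $\hat q,\hat p$ in place of $q,p$ is zero. By (5), $\Gamma\le C\Delta(\|g\|_{\hat p}+\Delta)$. Likewise,
$$\|g\|_{\hat p}^2=\Gamma+(\hat p-p)^\top G(g^2)\le C\Delta(\|g\|_{\hat p}+\Delta).$$
Thus $\|g\|_{\hat p}\le C\Delta$, and $\Gamma\le C\Delta^2$.

*Accuracy.* Since $\gamma_j$ is a conditional mean,
$$\sum_jP[Q_j(\tau_0-\theta_j)^2]\le\Gamma+\sum_jP[Q_j(\tau_0-t_j)^2].$$
For $y\in[-1,1]$, let $v_j=(y-t_j)^2$. Then $|Lv|\le z$ entrywise, where $z_j=2/K^2$ at interior points and $z_j=4/K$ at the two endpoints. Put $u=\hat M^{-1}z/K$. Since $G=\mathrm{Id}-\hat M^{-1}L/K$, we have $Gv\le v+u$. Moreover, $\varphi(t)^\top v\le(y-t)^2+K^{-2}$. Taking $y=\tau_0(w)$ and $t=\tau_s(w)$ and averaging gives
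$$\sum_jP[Q_j(\tau_0-t_j)^2]\le\sum_s\omega_s\mathrm{MSE}(\tau_s)+K^{-2}+p^\top u.$$
Now $\hat p^\top u=\mathbf 1^\top z/K\le12/K^2$ and $\|u\|_{\hat M}^2=u^\top z/K\le12\|u\|_\infty/K^2$. In addition,
$$\|u\|_\infty\le\min_j|u_j|+\sum_j|u_{j+1}-u_j|\le3K\|u\|_{\hat M}.$$
It follows that $\|u\|_{\hat M}\le C/K$ and $\|u\|_\infty\le C$. By (5), $p^\top u\le C(K^{-2}+\Delta^2)$. ∎

### A.3 Proofs of theorems

#### Proof of Theorem 2

Holding $\chi_h$ fixed, its conditional bias $e_h(w)=E[\chi_h(O)\mid W=w]-\tau_0(w)$ is
$$e_h=(\pi_h-\pi_0)\Big\{\frac{(\mu_h-\mu_0)(1,\cdot)}{\pi_h}+\frac{(\mu_h-\mu_0)(0,\cdot)}{1-\pi_h}\Big\}.$$
The vector $\hat p-p$ has the form in Lemma 7. The vector $\hat q-q$ is the sum of two bounded multiples of such vectors, one for each half, and the bias $n^{-1}\sum_iP[\varphi(\tau_{s(i)})e_{h(i)}]$. By (1), the bias has $M^{-1}$-norm at most $\max_h\|e_h\|$. Hence
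$$E\Delta^2\le C(K/n_K+\mathrm{Rem}_n).\tag{6}$$
Given the data, $J(w)$ has distribution $Q(w)$. The bound on $\mathrm{EXC}$ therefore follows from Lemma 8.

For calibration, we must account for the seeds being fixed. Let $\pi_*$ be the largest probability of a cube in Step 5 of Algorithm 1. Given the data, the quantities
$$B_j=P[1\{J=j\}],\qquad Z_j=P[1\{J=j\}(\tau_0-\theta_j)]$$
are sums of independent contributions from the cubes. Their means are $p'_j$ and $p'_j(\gamma_j-\theta_j)$, and their variances are at most $C\pi_*p'_j$.

On $\{B_j\ge p'_j/2\}$, we have $Z_j^2/B_j\le2Z_j^2/p'_j$. The complementary event has probability at most $C\pi_*/p'_j$, and on it $Z_j^2/B_j\le Cp'_j$. Since $\mathrm{CAL}(\tau_n^*)\le\sum_jZ_j^2/B_j$, Lemma 8 gives
$$E[\mathrm{CAL}(\tau_n^*)\mid O_1,\dots,O_n]\le C\Delta^2+CK\pi_*.$$

It remains to bound $E\pi_*$. Fix $x\in(0,1)$. By Condition 3, only finitely many dyadic levels contain a cube of probability greater than $x$. If there are any, fix such a cube at the finest of these levels. On $\{\pi_*>x\}$, this cube contains at most one sample point. Thus $\Pr(\pi_*>x)\le(1-x)^n+nx(1-x)^{n-1}$, and integration gives $E\pi_*\le2/n$. Together with (6), this proves the theorem. ∎

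#### Proof of Theorem 3

Notation introduced in this proof is local to it. Let $\rho\in(0,1)$ be a small absolute constant, fixed at the end, and let $\kappa=\rho^2$. Constants $C$ do not depend on $\rho$.

*Step 1: parameters.* Set
$$\nu=\max\{K^3,n_K\},\qquad\Theta=\nu/\kappa^2,\qquad\delta=\kappa\sqrt{K/\Theta}\le\kappa/K,$$
$$d=\Big\lceil\frac n{K^2\Theta}\Big\rceil,\qquad\lambda=\frac{\rho(n-d+1)}{dK},\qquad r=\Big\lceil\frac{\lambda K}\Theta\Big\rceil,\qquad\alpha=\frac{\rho\,(r-1)!}{\lambda^{r-1}}.$$
Using $\lambda\le\rho n/(dK)\le\rho K\Theta$ and $\Theta\ge K^3$, we obtain
$$\frac{d-1}n\le\frac1{K^2\Theta},\qquad\frac{rd-1}n\le\frac2\Theta,\qquad\frac\lambda r\le\frac\Theta K,\qquad r-1\le\lambda,\qquad(r-1)^2\le\rho\lambda.\tag{7}$$
Also $\ell/\Theta\le\kappa^2$. If $n\le\Theta$, then $d=r=1$. If $n>\Theta$, then $n_K<n$, so $\beta>0$ and $1/(K^2\Theta)\le\kappa^2\beta^2$.

*Step 2: a random trial and a fixed learner.* Take a population of $N$ units. We will let $N\to\infty$ with all other parameters fixed, and every $o(1)$ term will be uniform over procedures. Draw independent uniform signs $z_x$, one for each unit $x$, and $\sigma_1,\dots,\sigma_K$. Then create *checks*, using independent Poisson counts.

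- For each set of $d$ units and each type $a\in\{1,\dots,K\}$, create a Poisson number of *primary* checks with that support and type. The mean is $\rho/\{K\binom n{d-1}\}$. Each has weight $w_c=4a/K$.
- For each set of $r$ primary checks of a common type $a$, create a Poisson$(\alpha)$ number of *secondary* checks of type $a$. Their support is the union of the supports of these $r$ parents. Each has weight $w_c=1/K+\sigma_a\delta$.

A check $c$ carries the bit $\epsilon_c\prod_{x\in\operatorname{supp}(c)}z_x$, where the $\epsilon_c$ are conditionally independent signs with mean $\tanh w_c$. Its *nominal weight* $w_c^0$ is $4a/K$ if it is primary and $1/K$ if it is secondary.

We encode the checks in the covariates by the additive form of secret sharing (cf. Shamir, 1979). For each nonempty set $S$ of units, record the layer, type and bit of every check with support $S$. There are countably many possible records, so we identify them with points of $\mathbb R/\mathbb Z$. Split each record, independently, into $|S|$ shares that are uniform subject to summing to the record. Give one share to each member of $S$. Any proper subset of these shares consists of independent uniform variables that are independent of the record.

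These draws define a distribution $P$ as follows. Choose a unit $x$ uniformly. Let $W$ consist of its identifier, all its shares, and an independent uniform variable. Let $A$ be a fair coin, and let $Y=\{1+(2A-1)z_x\}/2$. Then $Y$ is binary, $W$ has no atoms, and
$$\tau_0(W)=z_x=(2A-1)(2Y-1).$$
A Borel isomorphism transfers $W$ to a Euclidean space of any prescribed dimension.

Given a training sample and the covariate of a unit $x$, the learner decodes every check whose support contains $x$ and otherwise consists of training units. It multiplies the bit by the observed signs of the other units in the support, obtaining the *vote* $v_c=\epsilon_cz_x$. It then predicts $\tanh(\sum_cw_c^0v_c)$. On inputs that cannot be decoded, it predicts $0$. This learner does not depend on the random draws defining $P$.

*Step 3: what the procedure sees.* Let $\mathbb E$ and $\mathbb P$ average over $P$, the sample, the procedure's randomness and a test observation. We may draw the $n+1$ units without replacement, at a cost of $o(1)$ in all bounded expectations below. Label the training units $1,\dots,n$ and the test unit $0$.

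Let $\mathcal F$ consist of $z_1,\dots,z_n$ and all checks supported in $\{1,\dots,n\}$, including their types, parents and bits. Let $\mathcal G$ contain the same information about the *test checks*, those supported in $\{0,\dots,n\}$ and containing $0$. Neither includes the true weights.

Let $T$ be $\hat\tau(W_0)$ clipped to $[-1,1]$. The observed shares of any set not contained in $\{0,\dots,n\}$ are independent noise. All other observed shares are generated from records determined by $(\mathcal F,\mathcal G)$. Consequently,
$$\text{the law of }T\text{ given }(\mathcal F,\mathcal G,\sigma,z_0)\text{ depends only on }(\mathcal F,\mathcal G).\tag{8}$$
With sums taken over test checks, define
$$F=\tanh\Big(\sum_cw_c^0v_c\Big),\qquad F^\star=\tanh\Big(\sum_cw_cv_c\Big).$$
Bayes' rule gives $F^\star=\mathbb E[z_0\mid\mathcal F,\mathcal G,\sigma]$.

*Step 4: counting checks.* Let $X_a$ count the primary checks of type $a$ in $\mathcal F$. Let $J_a$ and $H_a$ count the primary and secondary test checks of type $a$, with totals $J$ and $H$. The variables $X_a\sim\text{Poisson}(\lambda)$ and $J_a\sim\text{Poisson}(\rho/K)$ are all independent. Given the primary checks, the $H_a$ are independent Poisson variables with means
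$$\alpha\sum_{j=1}^r\binom{J_a}j\binom{X_a}{r-j}.$$
For $0\le i\le r-1$, the Poisson factorial moments and (7) give
$$\alpha\,\mathbb E\binom{X_a}i=\frac{\alpha\lambda^i}{i!}\le\rho,\qquad\frac{\mathbb E\big[\binom{X_a}i^2\big]}{\big[\mathbb E\binom{X_a}i\big]^2}=\sum_{l=0}^i\binom il^2\frac{l!}{\lambda^l}\le e^{i^2/\lambda}\le e^\rho.\tag{9}$$
The first inequality is an equality when $i=r-1$. By Minkowski's inequality, conditionally on $(J_a)_a$, the sum of the Poisson means has $L^2$ norm at most $2\rho\sum_a(2^{J_a}-1)\le2\rho\,2^J$. Therefore
$$\mathbb EH^2\le C,\qquad\mathbb EH_a\le\rho(e^{\rho/K}-1)\le(\rho^2+\rho^3)/K.\tag{10}$$

Let $\mathcal C_a=\{J=J_a=1,\ H=H_a=1\}$. These events are disjoint. With $\Lambda_a=\alpha\binom{X_a}{r-1}$,
$$\mathbb P(\mathcal C_a\mid\mathcal F)=\frac\rho Ke^{-\rho}\Lambda_ae^{-\Lambda_a}\le\frac\rho K.$$
Using $\Lambda e^{-\Lambda}\ge\Lambda-\Lambda^2$ with (9) and (10), we find
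$$\mathbb P(\mathcal C_a)\ge(\rho^2-C\rho^3)/K,\qquad\mathbb E[H_a1_{\mathcal C_a^c}]\le C\rho^3/K.\tag{11}$$

*Step 5: stability and accuracy.* For $R\subseteq\{1,\dots,n\}$, define $F_R$ as $F$ with the checks meeting $R$ omitted. Let $J_R$ and $H_R$ count the omitted primary and secondary checks. Then
$$(F-F_R)^2\le4J_R+K^{-2}HH_R.$$
A primary test check contains $d-1$ training units, and a secondary one contains at most $rd-1$. By exchangeability, we may treat $R$ as a uniformly random set of its size. Thus (7) and (10) give, for every $\sigma$,
$$\mathbb E[(F-F_R)^2\mid\sigma]\le|R|\Big\{\frac{4\rho(d-1)}n+\frac{(rd-1)\,\mathbb EH^2}{nK^2}\Big\}\le\frac{C|R|}{K^2\Theta}.\tag{12}$$

We claim that $P\in\mathcal P(\mathcal L,\beta)$ with probability $1-o(1)$. If $n\le\Theta$, all supports are singletons, so the learner's prediction depends only on the test covariate and the learner is $0$-stable.

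Suppose instead that $n>\Theta$. The fits on units $\{1,\dots,m\}$ and $\{2,\dots,m+1\}$ differ only through checks meeting $\{1,m+1\}$. The calculation in (12) bounds their mean squared difference, given $\sigma$, by $C\kappa^2\beta^2$. This is at most $\beta^2/2$ for small $\rho$. For a given $P$, the mean squared difference is an average of bounded terms indexed by $(m+2)$-tuples of units. Given $\sigma$, terms indexed by disjoint tuples are independent, so the average has conditional variance $O(m^2/N)$. Chebyshev's inequality proves the claim.

Now suppose that $\mathrm{EXC}(\hat\tau)\le\kappa^2/K^2$ at every binary-outcome $P\in\mathcal P(\mathcal L,\beta)$. The benchmark prediction is $F_R$ with $R=\{m+1,\dots,n\}$. Clipping cannot increase the MSE, so
$$\mathbb E(T-z_0)^2\le\mathbb E(F_R-z_0)^2+\kappa^2/K^2+o(1).$$
By (8), subtracting $\mathbb E(F^\star-z_0)^2$ from both sides replaces $z_0$ by $F^\star$. We also have $|F-F^\star|\le\delta H$, and (12) gives $\mathbb E(F-F_R)^2\le C\kappa^2/K^2$. Hence $\mathbb E(T-F)^2\le C\kappa^2/K^2+o(1)$. The event $\mathcal B=\{|T-F|\ge1/(K\cosh^26)\}$ therefore satisfies
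$$\mathbb P(\mathcal B)\le C\kappa^2+o(1).\tag{13}$$

*Step 6: calibration.* Define $g_a(t)=v'$ if $|t|<1$ and
$$|K\operatorname{artanh}(t)-(4av+v')|<1\quad\text{for some }v,v'\in\{-1,1\},$$
and $g_a(t)=0$ otherwise. The integers $4av+v'$ are distinct and odd. Thus the $g_a$ are well defined, no two are nonzero at the same point, and each vanishes outside $(-\tanh6,\tanh6)$. It follows that
$$\sum_a\big|P[g_a(\hat\tau)(\tau_0-\hat\tau)]\big|\le\min\{2,\mathrm{CAL}(\hat\tau)^{1/2}\}.$$
Let $\Psi_a=g_a(T)(z_0-T)$ and $\psi_a=\mathbb E[\Psi_a\mid\mathcal F,\sigma]$. Since $(\mathcal F,\sigma)$ is determined by the draws in Step 2 and the training sample, Jensen's inequality gives
$$\mathbb E\min\{2,\mathrm{CAL}(\hat\tau)^{1/2}\}\ge\sum_a\mathbb E|\psi_a|-o(1).\tag{14}$$

Fix $\mathcal F$ and the coordinates $\sigma_{-a}$ of $\sigma$ other than $\sigma_a$. Write $\psi_a^\pm$ for the value of $\psi_a$ when $\sigma_a=\pm1$. Couple the two test experiments so that they share $z_0$, the check structure, and all noise signs except those of secondary checks of type $a$. Couple each of the latter monotonically and independently. It then equals $+1$ under $\sigma_a=1$ and $-1$ under $\sigma_a=-1$ with probability
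$$\zeta=\tfrac12\{\tanh(1/K+\delta)-\tanh(1/K-\delta)\}\ge\delta/\cosh^22,$$
and otherwise takes the same value in both experiments.

By (8), the coupled experiments contribute equally unless some noise sign differs. Since $|\Psi_a|\le2$, the event $\mathcal C_a^c$ contributes at least $-4\zeta\,\mathbb E[H_a1_{\mathcal C_a^c}\mid\mathcal F]$ to $\psi_a^+-\psi_a^-$.

On $\mathcal C_a$ there is one primary vote $v$ and one secondary vote $v'=\epsilon z_0$, and $F=\tanh\{(4av+v')/K\}$. Outside $\mathcal B$ we then have $g_a(T)=v'$, so
$$\epsilon\Psi_a=1-z_0T\ge c_1:=1-\tanh6.$$
On $\mathcal B$ we still have $\epsilon\Psi_a\ge-2$. Each value of $\epsilon$ has probability at least $(1-\tanh2)/2$ under either value of $\sigma_a$. Combining these facts, for either value of $\sigma_a$,
$$\frac{\psi_a^+-\psi_a^-}\zeta\ge2c_1\mathbb P(\mathcal C_a\mid\mathcal F)-C\,\mathbb P(\mathcal C_a\cap\mathcal B\mid\mathcal F,\sigma)-4\,\mathbb E[H_a1_{\mathcal C_a^c}\mid\mathcal F].\tag{15}$$

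It remains to show that the training data say little about $\sigma_a$. This sign affects $\mathcal F$ only through its secondary checks of type $a$. Their expected number is $\alpha\lambda^r/r!=\rho\lambda/r\le\Theta/K$, and each contributes at most $C\delta^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the two laws of $\mathcal F$ are within $C\kappa$ in total variation.

Let $\pi=\mathbb P(\sigma_a=1\mid\mathcal F,\sigma_{-a})$ and $u=4\pi(1-\pi)\in[0,1]$. Then $\mathbb E(1-u)\le\mathbb E|2\pi-1|\le C\kappa$, and
$$\mathbb E|\psi_a|=\mathbb E\big[\pi|\psi_a^+|+(1-\pi)|\psi_a^-|\big]\ge\tfrac14\mathbb E[u(\psi_a^+-\psi_a^-)].$$
Since $\mathbb P(\mathcal C_a\mid\mathcal F)\le\rho/K$, we have $\mathbb E[u\,\mathbb P(\mathcal C_a\mid\mathcal F)]\ge\mathbb P(\mathcal C_a)-C\rho\kappa/K$. Insert (15), sum over $a$, and use (11) and (13):
$$\sum_a\mathbb E|\psi_a|\ge\frac\zeta4\big\{2c_1\rho^2-C(\rho^3+\rho\kappa+\kappa^2)\big\}-o(1).$$
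Recall that $\kappa=\rho^2$. For a sufficiently small absolute $\rho$, the right side is at least $c\sqrt{K/\nu}-o(1)$.

Fix $N$ large. By (14) and the claim in Step 5, some binary-outcome $P\in\mathcal P(\mathcal L,\beta)$ has $E[\mathrm{CAL}(\hat\tau)^{1/2}]\ge c\sqrt{K/\nu}$. Jensen's inequality and the identity $K/\nu=\min\{K^{-2},K/n_K\}$ finish the proof. ∎

#### Proof of Theorem 4

We have $K_*\ge1$ and $K_*^{-2}\asymp n^{-2/3}+\min\{\ell^{-2/3},\beta^{4/5}\}$.

For $K=\lfloor K_*\rfloor$, we have $K^3\le n$, and either $K^3\le\ell$ or $K^3\le(K\beta)^{-2}$. Thus $n_K\ge K^3$, and Theorem 2 with the known propensity score gives the upper bound.

For $K=\lceil K_*\rceil$, either $K^3\ge n$, or $K^3$ is at least both $\ell$ and $(K\beta)^{-2}$. Thus $n_K\le2K^3$, and Theorem 3 gives the lower bound. ∎

#### Proof of Corollary 5

By the triangle inequality, the learner at sample size $n-1$ is $2\beta$-stable. Its expected MSE differs from that at sample size $n$ by at most $4\beta\le4\beta^{4/5}$. The first claim now follows from Theorem 2.

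The subsample average $U_n$ is a U-statistic, so it is a reverse martingale in $n$. Let $v_j$ be the integrated variance of the degree-$j$ part of the base learner's Hoeffding decomposition, so that $\sum_jv_j\le1$. The integrated variance of $U_n$ is $\sum_jv_j\binom bj/\binom nj$. Hence
$$E\|U_n-U_{n-1}\|^2=\sum_{j=1}^bv_j\frac{\binom bj}{\binom{n-1}j}\,\frac jn\le\frac1n\max_{j\ge1}\,j\Big(\frac b{n-1}\Big)^j=\frac b{n(n-1)}.\qquad∎$$

#### Proof of Proposition 1

Let $z$ be a uniform sign. Given $z$, let $v_0,v_1,v_2$ be independent signs, each equal to $z$ with probability $3/4$. Let $W$ consist of these four signs and an independent tag that is uniform on $\{0,1,2\}$. Let $A$ be a fair coin and $Y=\{1+(2A-1)z\}/2$, so that $\tau_0(W)=z$.

Each predictor $v_s/2$ is perfectly calibrated. However, the mean of $z$ given that their median equals $1/2$ is $11/16$. The order-statistic convention of van der Laan et al. (2023) selects the minimum of three values, and the corresponding mean is then $13/14$. Neither equals $1/2$.

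Now let the learner return $v_s/2$, where $s$ is the sum of its training tags modulo $3$. The tag sums of the three folds are independent and uniform modulo $3$, so the three cross-fitted predictors are distinct with probability $2/9$.

Use the known propensity score and any fixed bounded outcome regression. By the law of large numbers, the pooled and unpooled isotonic calibrators converge to the identity on $\{-1/2,1/2\}$. On the event that the fits are distinct, the output $\hat\tau$ therefore converges uniformly, in probability, to the miscalibrated aggregate above. On that event,
$$\mathrm{CAL}(\hat\tau)^{1/2}\ge\big|P[1\{\hat\tau>0\}(\tau_0-\hat\tau)]\big|,$$
and the right side converges in probability to a positive constant. ∎
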